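# On the Failure of Global Convergence in Wide Neural Networks with Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether large width guarantees that gradient flow (GF) fits the training data when all layers of a multi-layer neural network (NN) are trained in the feature-learning regime. We show that it does not. Our model is the bias-free three-layer ReLU NN under the maximal-update parameterization with Gaussian initialization. First, for the logistic loss and any fixed output scale, we prove that a single example of a rare class in a large orthogonal training set is never fitted. Second, for any fixed class imbalance, such as 51 to 49, and a suitably small output scale, we prove that the entire minority class is never fitted. For the squared loss this holds on high-dimensional Gaussian inputs, and GF converges at a linear rate to a spurious local minimum. Both results hold for every GF solution, with probability tending to one as the width grows. Wide shallow NNs fit orthogonal data at every output scale, so the failure is caused by depth.

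## 1 Introduction

Gradient-based training routinely brings the loss of a neural network (NN) close to zero, and large width is the standard explanation. Under the Neural Tangent Kernel (NTK) scaling this explanation is a theorem [1, 2, 3]. Its proof relies on *lazy training*, in which the hidden features hardly move [4].

Features do move in shallow NNs under the mean-field (MF) scaling [5, 6, 7], and in multi-layer NNs under the maximal-update parameterization (μP) [8]. For μP, the known convergence guarantees outside the lazy regime have one of three restrictions. First, only part of the network may be trained. Chen, Vanden-Eijnden and Bruna [9] proved linear-rate convergence when only the second-to-last layer is trained and the output weights are large enough, and their subsequent work [10] also keeps the first layer fixed. Second, the activation may be linear [11]. Third, convergence of the weights may be assumed [12]. These results suggest that, on a fixed non-degenerate training set, a *fully trained* μP network reaches zero loss once it is wide enough.

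In this work, we disprove this statement for ReLU NNs. It fails for the three-layer model of [9] with all layers trained, on data that a linear model fits exactly.

### 1.1 Summary of main contributions

We consider $n$ linearly independent inputs with labels $\pm1$, and train by gradient flow (GF) without noise or regularization. With probability tending to one as the width grows, we prove that:

1. For the logistic loss, orthogonal inputs and **any fixed output scale**, a minority class of bounded size is never fitted once $n$ is large (Theorem 1).
2. For **any fixed imbalance** between the classes, large $n$ and a suitably small output scale, no minority example is fitted. For the squared loss this holds on an open set of inputs, and GF converges at a linear rate to a spurious local minimum (Theorem 2).

In both cases the network becomes nonnegative on the whole input space, and the features of every minority example vanish in finite time. In contrast, wide shallow NNs fit orthogonal data at every output scale (Proposition 1).

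### 1.2 Related works

**Global convergence with feature learning.** For shallow MF models, limits of the training dynamics are global minimizers under suitable conditions. The reason is that a small set of well-placed neurons can grow and destabilize any other candidate limit [5, 13]. Pham and Nguyen [14] prove a conditional result for three layers under a different scaling. Chen, Yang, Zhao and Gu [12] consider infinitely wide μP networks with a class of smooth activations. They show that the features of the training examples remain linearly independent at every step of gradient descent. Our results show that the analogue for ReLU and GF is false.

**Failures of over-parameterized training.** The closest work is by Boursier and Flammarion [15]. They give three-point data sets on which shallow ReLU NNs of any width converge to a spurious stationary point. Their initialization is small and requires each output weight to dominate the corresponding input weights, which excludes independent Gaussian weights. Holzmüller and Steinwart [16] prove a failure of shallow NNs whose biases are initialized at zero. Our failure occurs under Gaussian initialization, on data for which shallow NNs succeed. It also differs from minority collapse [17], which concerns the global minimizers of a norm-constrained objective.

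**Orthogonal data and alignment.** Shallow ReLU NNs are known to converge globally on orthogonal or weakly correlated inputs under various initializations [18, 19]. The first phase of our dynamics is a form of the early alignment described in [20, 15]. We also use balancedness identities as in [21], and uniform deviation bounds over approximately sparse vectors in the style of Plan and Vershynin [22].

## 2 Problem setup

### 2.1 Model

Let $\sigma(x)=\max\{x,0\}$. For $x\in\mathbb R^d$, the model is

$$f(x)=\frac1{\gamma m}\sum_{i=1}^m c_i\,\sigma\Big(\frac1{\sqrt m}\sum_{j=1}^m W_{ij}\,\sigma\big(z_j^\top x/\sqrt d\big)\Big).\tag{1}$$

The constant $\gamma>0$ does not depend on the width $m$. For $\gamma=1$, this is the three-layer model of [9], whose scaling is equivalent to μP [9, Appendix C]. Changing $\gamma$ amounts to multiplying all initial weights by $\gamma^{-1/3}$ and rescaling time.

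**Assumption 1.** The initial parameters are independent. The entries of $W$ and of each $z_j$ are standard Gaussian, and each $c_i$ has a fixed symmetric sub-Gaussian law $\pi_c$.

Thus $\pi_c$ may be Gaussian, Rademacher, or the point mass at zero. The training set is $(x_a,y_a)_{a\in[n]}$, with Gram matrix $G_{ab}=x_a^\top x_b/d$.

**Assumption 2.** $y_a\in\{\pm1\}$ and $|G_{ab}-1_{a=b}|\le n^{-2}$ for all $a,b$.

The inputs are then linearly independent, so a network with $m=2$ already interpolates the labels. Let $I_\pm=\{a:y_a=\pm1\}$ and $n_\pm=|I_\pm|$. By the symmetry of $\pi_c$, we may take $I_+$ to be the majority class.

### 2.2 Training with gradient flow

Let $\mathcal L=\frac1n\sum_a\ell(f(x_a),y_a)$. Here $\ell$ is the squared loss $\frac12(f-y)^2$ or the logistic loss $2\log(1+e^{-yf})$, where the factor 2 only rescales time. The residual $r_a=-\partial_f\ell(f(x_a),y_a)$ is a non-increasing, 1-Lipschitz function of $f(x_a)$, equal to $y_a$ at zero.

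A *GF trajectory* is any locally absolutely continuous solution of

$$\dot\theta\in-\gamma m\,\partial\mathcal L(\theta),\qquad\theta=(z,W,c),\tag{2}$$

where $\partial$ is the Clarke subdifferential. Such trajectories exist for all time and satisfy $\gamma m\dot{\mathcal L}=-|\dot\theta|_2^2$, by the chain rule for semialgebraic functions [23]. They need not be unique, and our results cover all of them.

On $\mathbb R^m$ we use the normalized quantities

$$\langle u,v\rangle=\tfrac1m u^\top v,\qquad\|v\|=\langle v,v\rangle^{1/2},\qquad\|v\|_1=\tfrac1m\textstyle\sum_j|v_j|,\qquad u\otimes v=\tfrac1m uv^\top.$$

For matrices, $\|\cdot\|$ is the operator norm. Functions, products and inequalities act entrywise on vectors. Put $A=W/\sqrt m$, $q_a=(z_j^\top x_a/\sqrt d)_j$, $\phi_a=\sigma(q_a)$ and $h_a=A\phi_a$. The last two layers compute

$$F(v)=\langle c,\sigma(Av)\rangle,\qquad\text{so that}\quad f(x_a)=F(\phi_a)/\gamma.$$

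With weights $w_a=r_a/n$, every trajectory satisfies, for almost every $t$,

$$\dot c=\sum_aw_a\sigma(h_a),\qquad\dot A=\sum_aw_a\,\delta_a\otimes\phi_a,\qquad\dot q_a=w_ag_a+\chi_a.\tag{3}$$

Here $\delta_a=D_ac$ with $D_{ai}\in\partial\sigma(h_{ai})$, and $g_a=1_{q_a>0}A^\top\delta_a$. The cross term $\chi_a$ vanishes if $G=I$, and in general

$$|\chi_a|\le2n^{-2}\sum_b|w_bg_b|.\tag{4}$$

Appendix A gives the derivation. Two consequences are used throughout. Since $\langle g_a,\phi_a\rangle=F(\phi_a)$,

$$\tfrac{d}{dt}\tfrac12\|\phi_a\|^2=w_aF(\phi_a)+\langle\chi_a,\phi_a\rangle.\tag{5}$$

For a fixed $v\ge0$,

$$\tfrac d{dt}F(v)=\sum_aw_aK_a(v),\qquad K_a(v)=\langle\sigma(h_a),\sigma(Av)\rangle+\langle\delta_a,1_{Av>0}\,c\rangle\langle\phi_a,v\rangle\ge0.\tag{6}$$

## 3 Convergence analysis

We call a trajectory **trapped** if, from some finite time onward, $F(v)\ge0$ for all $v\ge0$ and $\phi_a=0$ for all $a\in I_-$. The network is then nonnegative on $\mathbb R^d$ and outputs zero on the minority class. Since the loss is non-increasing,

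$$\mathcal L^t\ge\frac{n_-}{n}\,\ell(0,-1)\qquad\text{for all }t\ge0.$$

We write *w.h.p.* for "with probability tending to one as $m\to\infty$, all else being fixed".

### 3.1 A rare class at any output scale

**Theorem 1 (Rare class).** *Suppose that Assumptions 1 and 2 hold, $G=I$, and the loss is logistic. For every $\gamma>0$ and $k\ge1$ there is $n_0=n_0(\gamma,k,\pi_c)$ such that, if $n\ge n_0$ and $1\le n_-\le k$, then w.h.p. every GF trajectory is trapped.*

The proof is in Appendix D, and we describe the idea here. Each $q_a$ is driven by one example, while $c$ and $A$ are driven by all $n$. The last two layers therefore move first and learn the mean label. They reach a state with $c\approx su$ and $A\approx A^0+s\,u\otimes\mathbf 1$, where $s$ is large and $u\ge0$.

In such a state, no first-layer features can produce a negative output. A dense vector $v\ge0$ gives a positive output through the learned term $s\,u\otimes\mathbf 1$. A sparse vector avoids that term, but $A^0$ spreads it over the second layer as Gaussian noise, which ReLU rectifies into a positive output. This second effect blocks the escape through a few neurons that is available to shallow NNs. The following lemma makes this precise, with $\|v\|_{(s)}=\|v\|+s\|v\|_1$.

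**Lemma 1.** *Suppose that $\|A^0\|\le3$ and that a unit vector $u\ge0$ satisfies*

$$\langle u,\sigma(A^0v)\rangle\ge\kappa_1\|v\|-C_1\|v\|_1\qquad\text{for all }v\ge0.\tag{7}$$

*There are $\kappa_0\in(0,1)$ and $\epsilon_0\in(0,\kappa_0/4)$, depending only on $\kappa_1,C_1>0$, with the following property. Call a state* aligned *if $s:=\|c\|\ge1/\epsilon_0$ and*

$$\|c-su\|\le\epsilon_0s,\qquad\|(A-A^0-s\,u\otimes\mathbf 1)v\|\le\epsilon_0\|v\|_{(s)}\quad\text{for all }v.\tag{8}$$

*In an aligned state, $\|Av\|\le4\|v\|_{(s)}$ for all $v$, and*

$$F(v)\ge\kappa_0s\|v\|_{(s)}\ \text{ for all }v\ge0,\qquad\langle u,\delta_a\rangle\ge\kappa_0s\ \text{ whenever }\phi_a\ne0.\tag{9}$$

By (5), the features of a minority example shrink in an aligned state. We show that they reach zero before they can undo the positivity of $F$.

### 3.2 An arbitrary class imbalance

Theorem 1 leaves only a few examples unfitted. At smaller output scales, almost half of the training set can be lost.

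**Theorem 2 (Any imbalance).** *Suppose that Assumptions 1 and 2 hold, and fix $p_0\in(0,1)$. There are $n_0$ and $\alpha>0$, depending only on $p_0$ and $\pi_c$, such that the following hold w.h.p. whenever $n\ge n_0$, $n_+-n_-\ge p_0n$ and $n_-\ge1$.*

1. *For the logistic loss with $G=I$ and $\gamma\ge n\log^2n$, every GF trajectory is trapped.*
2. *For the squared loss with $n\log^2n\le\gamma\le n^{1+\alpha}$, every GF trajectory is trapped. It converges, at a linear rate independent of $m$, to a local minimizer of $\mathcal L$ with $f(x_a)=\max\{y_a,0\}$ for all $a$.*

The proof is in Appendix E. The difficulty is that the minority now changes $A$ by an amount of order at least $\sqrt n$, while (8) tolerates only a small constant error on sparse vectors. We therefore track the first-layer neurons individually.

#### 3.2.1 Example: Gaussian inputs

For i.i.d. $x_a\sim\mathcal N(0,I_d)$ with $d\ge Cn^4\log n$, Bernstein's inequality gives Assumption 2 with probability at least $1-1/n$.

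**Corollary 1.** *Take such inputs, with $n$ large and with $51\%$ of the labels equal to $+1$. Use the squared loss and $\gamma=n\log^2n$. With probability at least $1-1/n$ over the inputs, w.h.p. the training loss converges to $49\%$ of the loss of the zero function.*

### 3.3 Comparison with shallow and lazy networks

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and $n\ge2$. W.h.p., $\mathcal L^t\to0$ along every GF trajectory in each of the following cases.*

1. *The model is the shallow NN $\frac1{\gamma m}\sum_jc_j\sigma(z_j^\top x/\sqrt d)$ and $G=I$, for either loss and any $\gamma>0$.*
2. *The model is (1), the loss is squared, and $\gamma$ is below a threshold independent of $m$.*

The proof, in Appendix F, uses standard arguments. Together with our theorems, it shows that either adding a hidden layer or leaving the lazy regime can destroy global convergence at all large widths.

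## 4 Conclusions and limitations

Large width, Gaussian initialization and a well-conditioned Gram matrix do not imply global convergence for fully trained μP networks. A general guarantee must use further properties of the data, the architecture or the algorithm.

Our proofs concern three layers, ReLU, continuous time and, as in [9], no bias terms. They do not decide whether biases or smooth activations restore global convergence, and they do not cover more trained layers. The thresholds on $n$ and $m$ are not explicit. The upper bound on $\gamma$ for the squared loss is used only after the minority features have vanished, and we do not know whether it is necessary.

## Appendix A. Additional notations and the dynamics

We write $\mathbb E_a=\frac1n\sum_a$ and $x_\pm=\sigma(\pm x)$. Superscripts denote time, and $s=\|c\|$ throughout. The norm $\|\cdot\|_4$ is normalized like $\|\cdot\|_1$. Let $Z$ be standard Gaussian, and put

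$$\mu=\mathbb E\sigma(Z),\qquad\psi(x)=\mathbb E\sigma(x+\sqrt{\pi-1}\,Z),\qquad\varphi_\lambda(x)=\sigma(x+\lambda)1_{x>0},\qquad M(\lambda)=\mathbb E\varphi_\lambda(Z).$$

The function $M$ is positive, increasing and 1-Lipschitz, and $M(\lambda)=\mu+\lambda/2$ for $\lambda\ge0$.

Positive constants $C,\kappa$ may change from line to line, and $\asymp$ denotes equality up to such constants. They depend on $\pi_c,p_0$, or on $\pi_c,\gamma,k$ in Appendix D. We always take $n$ large, and $o(1)$ refers to $n\to\infty$, uniformly in $m$ and in the trajectory.

Let $[v]=\|v\|_1+n^{-1/2}\|v\|$, with dual norm $\|e\|_*=\sup_{[v]\le1}\langle e,v\rangle$. The dual norm is monotone in $|e|$, and

$$\|e\|_*\le\min\{\|e\|_\infty,\sqrt n\|e\|\},\qquad\big\|(|e|-\|e\|_*)_+\big\|\le n^{-1/2}\|e\|_*.\tag{10}$$

For the second bound, test $|e|$ against $v=(|e|-\|e\|_*)_+$. In particular, $\|e\|\le2\|e\|_*$.

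**Derivation of (3) and (4).** Every Clarke subgradient of $f(x_a)$ is a convex combination of backpropagated gradients, with values in $[0,1]$ assigned to $\sigma'(0)$. This gives the equations for $c$ and $A$. It also gives $\dot q_a=\sum_bG_{ab}w_b\tilde g_b$, where $\tilde g_{bj}=g_{bj}$ unless $q_{bj}=0$.

For almost every time at which $q_{aj}=0$, we have $\dot q_{aj}=0$. There $\chi_{aj}=0$, and $|w_a\tilde g_{aj}|\le n^{-2}\sum_b|w_b\tilde g_{bj}|$. Summing over such $a$ gives $\sum_b|w_b\tilde g_{bj}|\le2\sum_b|w_bg_{bj}|$, which proves (4) at the other entries.

The same observation justifies the chain rule for $\sigma$. It yields (5), (6) and

$$\tfrac d{dt}F(\phi_a)=\sum_bw_bK_{ab}+w_a\|g_a\|^2+\langle g_a,\chi_a\rangle,\tag{11}$$

where $K_{ab}=\langle\sigma(h_a),\sigma(h_b)\rangle+\langle\delta_a,\delta_b\rangle\langle\phi_a,\phi_b\rangle$. Both summands are nonnegative, and $(K_{ab})$ is positive semi-definite.

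## Appendix B. Proof of Lemma 1

We may assume $\kappa_1\le1$. The bound on $\|Av\|$ follows from (8). For $v\ge0$, put $X=\langle u,\sigma(A^0v+s\|v\|_1u)\rangle$. The monotonicity of $\sigma$ and the inequality $\sigma(x)\ge x$ give, respectively,

$$X\ge\kappa_1\|v\|-C_1\|v\|_1,\qquad X\ge s\|v\|_1-3\|v\|.$$

Averaging with weights $1-\kappa_1/8$ and $\kappa_1/8$ gives $X\ge\frac{\kappa_1}{16}\|v\|_{(s)}$ once $s\ge16C_1/\kappa_1$. For small $\epsilon_0$, it follows that

$$F(v)\ge sX-5\epsilon_0s\|v\|_{(s)}\ge\tfrac{\kappa_1}{32}s\|v\|_{(s)}.$$

If $\phi_a\ne0$, then $F(\phi_a)=\langle\delta_a,A\phi_a\rangle$ implies $\|\delta_a\|\ge\kappa_1s/128$. Since $\langle c,\delta_a\rangle\ge\|\delta_a\|^2$, we get $\langle u,\delta_a\rangle\ge((\kappa_1/128)^2-\epsilon_0)s$. Take $\kappa_0=\frac12(\kappa_1/128)^2$. ∎

## Appendix C. Initialization and the early phase

### C.1 Properties of the initialization

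Write $(q^0_{aj})_a=G^{1/2}(\xi_{aj})_a$, where the $\xi_{aj}$ are i.i.d. standard Gaussian. Define

$$\zeta_a^\lambda=\varphi_\lambda(\xi_a)-M(\lambda),\qquad\zeta_a=\sigma(\xi_a)-\mu,\qquad\eta_a=A^0\zeta_a/\mu,\qquad H=A\mathbf 1,\qquad\Theta=1+|c^0|+|H^0|.$$

Call $j$ *typical* if $\max_a|\xi_{aj}|\le\log n$ and, for both classes and all $x$,

$$\Big|\frac1n\sum_{a\in I_\pm}\big(1_{\xi_{aj}\le x}-\mathbb P(Z\le x)\big)\Big|\le n^{-1/3}.$$

The following hold w.h.p.

**(I1)** $\|A^0\|\le3$, $\|q_a^0-\xi_a\|\le2/n$, $\|\xi_a\|_4+\|\Theta\|_4\le C$, and $\|\Theta1_{\Theta>\sqrt{\log n}}\|\le n^{-\kappa}$. The finitely many explicit averages of nonnegative functions of $(\xi_{aj})_a$ used below are within a factor $1\pm\frac14$ of their expectations.

**(I2)** $\|(1+\max_a|\xi_a|)1_{\rm atypical}\|\le n^{-2}$.

**(I3)** For all $|\lambda_a|\le n$ and all vectors $v_a$, we have $|\langle\mathbf 1,\zeta_a^{\lambda_a}\rangle|\le1/n$ and

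$$\Big\|\sum_av_a\otimes\zeta_a^{\lambda_a}\Big\|_F^2\le C\big(1+\max_a\lambda_a^2\big)\sum_a\|v_a\|^2.$$

**(I4)** For all $w\in\mathbb R^n$, the vector with $i$-th entry

$$\sup_x\Big|\sum_aw_a\big(1_{x+\eta_{ai}>0}-\psi'(x)\big)\Big|+\sup_x\Big|\sum_aw_a\big(\sigma(x+\eta_{ai})-\psi(x)\big)\Big|$$

has norm at most $C|w|_2$, where $|w|_2$ is the Euclidean norm.

To verify these, recall that $n$ is fixed as $m\to\infty$. Property (I1) follows from the Gaussian operator norm bound, $\|G^{1/2}-I\|\le1/n$, and the law of large numbers. Property (I2) also uses the Dvoretzky–Kiefer–Wolfowitz inequality. For (I3), a finite net in $(\lambda,\lambda')$ gives $|\langle\zeta_a^\lambda,\zeta_b^{\lambda'}\rangle|\le1/n$ for $a\ne b$.

For (I4), condition on $\xi$. The rows $(\eta_{ai})_a$ are i.i.d. Gaussian, with covariance tending to $(\pi-1)I$. For the limiting law, the first supremum has second moment at most $16|w|_2^2$, by symmetrization and Doob's inequality. The second is at most the integral over $x$ of the absolute value in the first, so Minkowski's inequality bounds its $L^2$ norm by $C|w|_2$. Both are seminorms in $w$, and the law of large numbers on a finite net of the unit sphere completes the argument.

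### C.2 The direction $u$

Let $T_1=(\log n)^{1/5}$. For a given $p\in[p_0,1]$, consider the entrywise ODE

$$\dot{\bar c}=p\mu\,\psi(\bar H),\qquad\dot{\bar H}=p\mu\,\bar c\,\psi'(\bar H),\qquad(\bar c^0,\bar H^0)=(c^0,H^0).$$

Put $u^t=\bar c^t_+/\|\bar c^t_+\|$.

**Lemma 2.** *We have*

$$|\bar c|+|\bar H|\le Ce^{p\mu t}\Theta,\qquad|\bar c-\bar H|+\bar c_-\le C(1+t)\Theta.\tag{12}$$

*W.h.p., for all $t\in[1,T_1]$, we have $\|\bar c_+^t\|_1\ge\kappa e^{p\mu t}$, and $u^t$ satisfies (7) with constants independent of $n$. Moreover, $\|(A^0)^\top u^{T_1}\|_*\le2\log n$.*

*Proof.* The first bound follows from $\psi(x)\le|x|+C$ and $0<\psi'<1$. Since $\bar c$ increases, $\bar c_-\le\Theta$ and $\bar H_-\le(1+t)\Theta$. Next, $\bar c\dot{\bar c}=(\psi/\psi')(\bar H)\dot{\bar H}$, and $\psi(x)/\psi'(x)-x_+$ is bounded. Hence $|\bar c^2-\bar H_+^2|\le\Theta^2+C|\bar H-H^0|$, which gives the second bound.

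W.h.p., a fraction $\kappa$ of the entries has $c^0\ge0$ and $H^0\ge1$. For these, $\bar c\ge p\mu t$ and $\bar H\ge\kappa t^2$, so $\int_0^\infty(1-\psi'(\bar H))\,dt\le C$. From

$$\tfrac d{dt}(\bar c+\bar H)\ge p\mu\,\psi'(\bar H)(\bar c+\bar H)$$

we get $\bar c+\bar H\ge\kappa e^{p\mu t}$. Then $\dot{\bar c}\ge p\mu\bar H$ gives $\bar c\ge\kappa\sinh(p\mu t)$. This proves the lower bound, and with (12) it gives $\|u^t\|_1\ge\kappa$.

Fix $t$ and write $u=u^t$. Let $\tilde A=A^0+(H'-H^0)\otimes\mathbf 1$, where $H'$ is an independent standard Gaussian vector. Then $\tilde A$ has the law of $A^0$ and is independent of $u$. W.h.p., $\|(\tilde A-A^0)v\|\le2\|v\|_1$ for all $v$. Since $\tilde A^\top u$ is standard Gaussian, (10) gives the last claim.

Let $\mathcal K=\{v:\|v\|=1,\ \|v\|_1\le\epsilon\}$, and let $\mathbf g$ be a standard Gaussian vector. Conditionally on $u$, symmetrization and contraction [24] give

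$$\mathbb E\sup_{v\in\mathcal K}\big|\langle u,\sigma(\tilde Av)\rangle-\mu\|u\|_1\big|\le4\,\mathbb E\sup_{v\in\mathcal K}|\langle\mathbf g,v\rangle|\le12\sqrt\epsilon.$$

The last step splits the entries of $\mathbf g$ at magnitude $\epsilon^{-1/2}$. The supremum on the left is $m^{-1/2}$-Lipschitz in $\sqrt m\tilde A$, so it concentrates. For a small constant $\epsilon$, we obtain $\langle u,\sigma(A^0v)\rangle\ge\kappa$ on $\mathcal K$.

If $\|v\|_1>\epsilon\|v\|$, then (7) is trivial with $C_1=\kappa_1/\epsilon$. Finally, $t\mapsto u^t$ is Lipschitz uniformly in $m$, so a finite net gives all $t$. ∎

The rest of the proofs of both theorems is deterministic, on the event where (I1)–(I4) and Lemma 2 hold.

### C.3 The early phase

**Lemma 3.** *Fix $\nu\in(0,1)$. Suppose that (3) and (4) hold on $[0,T]$, where $T\le T_1$, with measurable weights satisfying*

$$\sum_a|w_a|\le2,\qquad\max_a|w_a|\le n^{-\nu},\qquad\Big|\sum_aw_a-p\Big|\le n^{-\nu}.$$

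*Then $s+\|A\|\le Ce^{Ct}$ and $\|q_a-\xi_a\|\le n^{-\nu+o(1)}$. For $t\ge1$, with $\beta=(A-A^0)\mathbf 1$,*

$$s\asymp e^{p\mu t},\qquad\|c-su^t\|+\|\beta-su^t\|\le C(1+t),\qquad\|A-A^0-\beta\otimes\mathbf 1\|\le n^{-\kappa\nu}.\tag{13}$$

*Proof.* While $\max_a\|q_a-\xi_a\|\le1$, (3) gives $s+\|A\|\le Ce^{Ct}=n^{o(1)}$. Hence $\|q_a-\xi_a\|\le n^{-\nu+o(1)}$, and both bounds hold on $[0,T]$.

Let $\Pi=I-\mathbf 1\otimes\mathbf 1$. The matrix $A-A^0-\beta\otimes\mathbf 1=(A-A^0)\Pi$ has derivative $\big(\sum_aw_a\delta_a\otimes(\phi_a-\mu)\big)\Pi$. By (I3) and $|w|_2^2\le2n^{-\nu}$, its norm is at most $n^{-\nu/2+o(1)}$. Consequently,

$$h_a=\mu(H+\eta_a+E_a),\qquad\|E_a\|\le n^{-\nu/2+o(1)}.$$

Now (I4) gives $\|\dot c-p\mu\psi(H)\|\le n^{-\nu/2+o(1)}$.

For $\vartheta=n^{-\nu/4}$, we have $|D_a-1_{H+\eta_a>0}|\le1_{|H+\eta_a|<\vartheta}+|E_a|/\vartheta$. Apply (I4) to $(w_a)$ and $(|w_a|)$. The vector $X=\sum_aw_aD_a-p\psi'(H)$ then satisfies $|X|\le3$ and $\|X\|\le n^{-\nu/4+o(1)}$. Since $\|cX\|\le3\|c-\bar c\|+\|\bar c\|_4\|X\|_4$,

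$$\|\dot H-p\mu c\psi'(H)\|\le C\|c-\bar c\|+n^{-\nu/8+o(1)}.$$

The Gaussian decay of $\psi''$ gives $x_+|\psi'(x')-\psi'(x)|\le C|x'-x|$, as one sees by treating $x'\ge x/2$ and $x'<x/2$ separately. By (12), $|\bar c|\le\bar H_++C(1+t)\Theta$. Splitting $\Theta$ at $\sqrt{\log n}$ therefore gives

$$\big\|\bar c\,(\psi'(H)-\psi'(\bar H))\big\|\le C(1+t)\big(\sqrt{\log n}\,\|H-\bar H\|+n^{-\kappa}\big).$$

Grönwall's inequality costs a factor $\exp(CT_1^2\sqrt{\log n})=n^{o(1)}$. Thus $\|c-\bar c\|+\|H-\bar H\|\le n^{-\kappa\nu}$, and Lemma 2 gives (13). ∎

## Appendix D. Proof of Theorem 1

**Lemma 4.** *Let $G=I$ and let the loss be logistic. Suppose that at some time $T$, $\phi_a=0$ for all $a\in I_-$, and $F(v)>0$ for all nonzero $v\ge0$. Then the trajectory is trapped.*

*Proof.* While $F\ge0$ on the nonnegative orthant, (5) keeps the minority features at zero. Only nonnegative terms then remain in (6), so $F^t\ge F^T$ on the orthant. By compactness of its unit sphere, this situation persists forever. ∎

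**Reaching an aligned state.** Rescale time so that $w_a=r_a$. Let $\epsilon$ be a small constant; the constants $C,\kappa$ below do not depend on it. Put $\Sigma=\sum_{a\in I_+}r_a$, which is initially at least $\kappa n$. Let $T$ be the first time at which $\Sigma=n^\epsilon$.

Before $T$, use the time variable $t'=\int_0^t\Sigma$. The weights become $r_a/\Sigma$, so Lemma 3 applies with $p=1$ and $\nu=\epsilon/2$. For $1\le t'\le T_1$ it gives

$$s\asymp e^{\mu t'},\qquad F(\phi_a)=\mu s^2+O((1+t')s).$$

Since $r_a=2/(1+e^{f(x_a)})$ on $I_+$, the time $T$ is reached at $t'=O(\log\log n)<T_1$. At that time,

$$f(x_a)=(1-\epsilon+o(1))\log n,\qquad s_0:=s\asymp\sqrt{\log n}.$$

By (13), the state is aligned with $u=u^{t'}$, and $\|c-s_0u\|+\|A-s_0u\otimes\mathbf 1\|=o(s_0)$.

Consider the largest initial part of $[T,T+1/s_0]$ on which:

- **(a)** $F(v)\ge\frac12\kappa_0s_0\|v\|_{(s_0)}$ for all $v\ge0$;
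- **(b)** $\|c-s_0u\|+\|A-s_0u\otimes\mathbf 1\|\le\sqrt\epsilon\,s_0$;
- **(c)** $\|\phi_a-\sigma(\xi_a)\|\le\mu/2$ for all $a\in I_+$.

We show that these hold with room to spare, so that this part is the whole interval.

**The majority.** By (5), (a) and (c), all $\|\phi_a\|\le C$. Thus $K_{ab}\le Cs_0^2$. By (b), $\sigma(h_a)=s_0\|\phi_a\|_1u+O(\sqrt\epsilon s_0)$, so $K_{ab}\ge\kappa s_0^2$ for $a,b\in I_+$.

Put $Y=\int_T^t\Sigma$. For $a\in I_+$, (11) shows that the change in $F(\phi_a)$ is at least $\kappa s_0^2Y-Cs_0$. Hence

$$r_a\le n^{-1+2\epsilon-\kappa Y}.$$

This improves (c), because $\|\dot q_a\|\le Cr_as_0^2$. It also gives $\Sigma\le1$ once $Y\ge2\epsilon/\kappa$, so $Y\le C\epsilon$. Since $\|\dot c\|+\|\dot A\|\le Cs_0(\Sigma+1)$, (b) improves as well.

**The minority.** For $a\in I_-$, we have $r_a\in[-2,-1]$, and (5) gives

$$\tfrac d{dt}\|\phi_a\|^2\le-\kappa_0\big(s_0\|\phi_a\|+s_0^2\|\phi_a\|_1\big).\tag{14}$$

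Therefore $\|\phi_a\|_1$ cannot stay above $C\epsilon^{1/4}$ for longer than $\epsilon^{-1/4}s_0^{-2}$.

By (b) and $\langle u,D_au\rangle\ge0$, we have $\|(A^\top\delta_a)_-\|\le C\sqrt\epsilon s_0^2$. So, when $\|\phi_a\|_1$ first reaches $C\epsilon^{1/4}$, we have $\phi_a\le\sigma(\xi_a)+e$ with $\|e\|\le C\epsilon^{1/4}$. Hölder's inequality applied to $\min\{\phi_a,\sigma(\xi_a)\}$ gives

$$\|\phi_a\|\le\|\phi_a\|_1^{1/3}\|\xi_a\|_4^{2/3}+\|e\|\le C\epsilon^{1/12}.$$

By (14), $\|\phi_a\|$ then decreases at speed at least $\kappa_0s_0/2$ until it vanishes. In total,

$$\int\|\phi_a\|\,dt\le C\epsilon^{-1/4}s_0^{-2}+C\epsilon^{1/6}/s_0.$$

In (6), the majority terms are nonnegative, and $K_a(v)\le Cs_0^2\|\phi_a\|\|v\|$. Thus

$$F^t(v)\ge F^T(v)-(C\epsilon^{1/6}+o(1))s_0\|v\|,$$

which improves (a) for small $\epsilon$. The conditions therefore hold up to $T+1/s_0$. By then all minority features have vanished, and Lemma 4 applies. ∎

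## Appendix E. Proof of Theorem 2

Let $p=(n_+-n_-)/n$. Lemma 3 applies on $[0,T_1]$ with $\nu=0.9$, by continuity, because its conclusions give $|r_a-y_a|\le n^{-1+o(1)}$. Set $u=u^{T_1}$ and $B=A^{T_1}-\beta^{T_1}\otimes\mathbf 1$, so that $\|B-A^0\|\le n^{-\kappa}$.

### E.1 Tracking the neurons

Put $S=s/\sqrt n$, $\rho_a=r_a1_{\phi_a\ne0}$ and $\rho_*=\max_a|\rho_a|$. Equations (3) and (4) also hold with $w_a=\rho_a/n$.

For $t\ge T_1$, define $\lambda_a$, $\beta$ and $R$, with initial values $0$, $\beta^{T_1}$ and $0$, by

$$\dot\lambda_a=\tfrac1n\rho_a\langle\beta,\delta_a\rangle,\qquad\dot\beta=\mathbb E_a\rho_aM_a\delta_a,\qquad\dot R=\mathbb E_a\rho_a\delta_a\otimes(\phi_a-M_a),$$

where $M_a=M(\lambda_a)$. Then $A=B+\beta\otimes\mathbf 1+R$. Put $\bar M=\mathbb E_a\rho_aM_a$.

Let $\log^2n\le\Lambda\le n^\alpha$, and let $C_0$ be a constant. Call $[T_1,T]$ *regular* if the following hold on it.

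- **(R1)** $T\le\Lambda^2$, $S\le\Lambda$, $\max_a|r_a|\le2$, and $\int_{T_1}^T\rho_*S\,dt\le C_0\log\Lambda$.
- **(R2)** $\|A\|\le2s$, $\|\beta\|\le2s$, and $s(t')\le2s(t)$ for $t'\le t$.
- **(R3)** $y_a\rho_a\ge0$, $\bar M\ge0$, and $\langle\beta,\delta_a\rangle\ge\kappa_0s^2/2$ whenever $\rho_a\ne0$.

We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le\Lambda^CY$. The exponent may depend on $C_0$ but not on $\alpha$, which is chosen last. On a regular interval, $y_a\dot\lambda_a\ge0$, $|\lambda_a|\lesssim1$ and $\|\chi_a\|\lesssim1/n$.

Define vectors indexed by the first-layer neurons:

$$N_j=m\|R_{\cdot j}\|,\qquad V=\frac1n\int_{T_1}^t\rho_*sN\,dt',\qquad\Upsilon_j=\big\|\mathbb E_a\rho_a\zeta_{aj}^{\lambda_a}\delta_a\big\|,$$

$$\Xi_a=|q_a^{T_1}-\xi_a|+\int_{T_1}^T\Big(\tfrac1n|\rho_aB^\top\delta_a|+|\chi_a|\Big)dt,\qquad e_a=|\phi_a-\varphi_{\lambda_a}(\xi_a)|,$$

$$J_\vartheta=\vartheta+\frac{\mathbb E_a\Xi_a}{\vartheta}+\int_{T_1}^T\frac{\Upsilon}{s}\,dt+1_{\rm atypical}.$$

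Thus $\|Rv\|\le\langle N,|v|\rangle$ and $|R^\top\delta_a|\le sN$. On a regular interval, Lemma 3, (I2) and (I3) give

$$\|\Xi_a\|\lesssim n^{-1/2},\qquad\|\Upsilon\|\lesssim sn^{-1/2},\qquad\|J_\vartheta-\vartheta\|\lesssim n^{-1/2}/\vartheta\quad(\vartheta\le1).\tag{15}$$

We will also use that $\delta_a$ differs from $c$ only where $h_a\le0$. This gives

$$\|\delta_a-c\|\le\|c_-\|+\|h_a/x-c\|\qquad\text{for every }x>0.\tag{16}$$

**Lemma 5.** *Put $\omega=1/s+n^{-1/6}$. The following hold on a regular interval.*

*(a) $e_a\le\Xi_a+V+(\lambda_a)_+$, and $N+\sqrt n\,V\lesssim sJ_\vartheta$ for every $\vartheta\in[n^{-1/3},1]$.*

*(b) $\|N\|/s+\|V\|\lesssim n^{-1/4}$, $\ \|e_a\|\lesssim n^{-1/6}$, and $\|N\|_*/s+\|\phi_a\|_*\lesssim1$.*

*(c) $\|\beta-c\|+\|c_-\|+\|h_a-M_ac\|+M_a\|\delta_a-c\|\lesssim\omega s$. Consequently,*

$$F(\phi_a)=s^2\big(M_a+\tilde O(\omega)\big),\qquad\|\dot c-\bar Mc\|\lesssim\rho_*\omega s.$$

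*(d) Let $a,b$ have the same label and nonzero features throughout the interval. If $\|\delta_a-c\|+\|\delta_b-c\|\lesssim(\omega+x)s$ throughout, for some $x\ge0$, then $|\lambda_a-\lambda_b|+|r_a-r_b|\lesssim n^{-1/6}+x$.*

*Proof.* (a) The first-layer equation reads

$$\dot q_a=1_{q_a>0}\Big(\dot\lambda_a+\tfrac{\rho_a}nR^\top\delta_a+\tfrac{\rho_a}nB^\top\delta_a\Big)+\chi_a.$$

Compare it with $\dot{\bar q}=1_{\bar q>0}\dot\lambda_a$, started at $\xi_a$, for which $\sigma(\bar q)=\varphi_{\lambda_a}(\xi_a)$. For $a\in I_-$, this vector field is non-increasing in $\bar q$, so $e_a\le\Xi_a+V$. For $a\in I_+$, the difference of indicators adds at most $\lambda_a$. This proves the first bound. In particular, $\mathbb E_ae_a\le V+\Lambda^C(1+J_\vartheta)$.

Fix $j$, and suppose that $N_j\le\kappa_0s/2$ up to the current time. By (R3), the first two terms in the parentheses then have a nonnegative sum for $a\in I_+$. If $|\xi_{aj}|>\Xi_{aj}$, then $q_{aj}$ keeps the sign of $\xi_{aj}$, so $e_{aj}\le\Xi_{aj}+V_j$. For typical $j$, the fraction of $a$ with $|\xi_{aj}|\le\Xi_{aj}$ is at most $C\vartheta+\mathbb E_a\Xi_{aj}/\vartheta$. Hence, for every such $j$, typical or not,

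$$\mathbb E_ae_{aj}\le V_j+\Lambda^CJ_{\vartheta,j}.\tag{17}$$

Moreover,

$$\dot N_j\le\Upsilon_j+\rho_*s\,\mathbb E_ae_{aj},\qquad\sqrt n\,\dot V_j=\rho_*SN_j.$$

With (17) and (R2), these give

$$N_j+\sqrt nV_j\le\Lambda^C\Big(\max_{t'\le t}s(t')\Big)J_{\vartheta,j}+\int_{T_1}^t\rho_*S\,(N_j+\sqrt nV_j)\,dt'.$$

By Grönwall's inequality and (R1), $N_j+\sqrt nV_j\le\Lambda^{C'}sJ_{\vartheta,j}$. If $J_{\vartheta,j}\le\Lambda^{-C'-1}$, the supposition on $N_j$ therefore never fails. Otherwise $1\lesssim J_{\vartheta,j}$, so (17) holds at all times with a larger exponent, and the same argument applies.

(b) Take $\vartheta=n^{-1/4}$ in (a) and (15) to get the first bound. The proof of (a) shows that

$$e_a\lesssim\Xi_a+V+J_\vartheta+1_{|\xi_a|\le\Xi_a}.$$

The last term is at most $1_{|\xi_a|\le n^{-1/3}}+n^{1/3}\Xi_a$, which gives the second bound. For the third, take $\vartheta=1$ and use (10), (15) and (I2).

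(c) Put $E_a=h_a-M_a\beta=B\phi_a+R\phi_a+(\|\phi_a\|_1-M_a)\beta$. By (b) and (I3), $\|E_a\|\lesssim1+n^{-1/6}s$. Let $\bar E=\mathbb E_a|\rho_aE_a|$. Since $M_a|D_a\beta-\beta_+|\le|E_a|$, we have, entrywise,

$$|\dot c-\bar M\beta_+|\le\bar E,\qquad|\beta\dot\beta-\bar Mc\beta_+|\le|c|\bar E.$$

Let $P=|\beta^{T_1}-c^{T_1}|+c_-^{T_1}+\int_{T_1}^t\bar E\,dt'$. By (13), $\|P\|\lesssim\omega s$. Since $\bar M\ge0$, we have $c_-\le P$ and $\max_{t'\le t}|c^{t'}|\le|c^t|+P$.

The derivatives of $\beta_+^2-c^2$ and $\beta_-^2$ are both $O(|c|\bar E)$. Therefore

$$|\beta_+^2-c^2|+\beta_-^2\le CP(|c|+P).$$

This gives $|\beta_+-|c||\le CP$. Where $\beta<0$, it then gives $|c|\le CP$ and $\beta_-\le CP$. Thus $|\beta-c|+c_-\le CP$. The remaining claims follow from (3) and (16).

(d) Note that $S^2\omega\lesssim n^{-1/6}$. Let $r(\cdot)$ be the residual as a function of the output, for the common label. By (c),

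$$r_a=r\big(s^2M(\lambda_a)/\gamma\big)+\tilde O(n^{-1/6}),\qquad\dot\lambda_a=r_aS^2+\tilde O(n^{-1/6}+x),$$

and likewise for $b$. Since $r$ is non-increasing and $M$ is increasing, $\frac d{dt}|\lambda_a-\lambda_b|\le\Lambda^C(n^{-1/6}+x)$. Integrate, and use that $r$ and $M$ are Lipschitz. ∎

### E.2 The minority features vanish

**Lemma 6.** *For either loss and any $\gamma\ge n\log^2n$, there is $T_3\le C\log n$ such that $[T_1,T_3]$ is regular with $\Lambda=\log^2n$. At time $T_3$:*

- *$\phi_a=0$ for all $a\in I_-$;*
- *$F(v)\ge\kappa_0n[v]$ for all $v\ge0$;*
- *$r_a=1-o(1)$ and $M_a\asymp S\asymp\sqrt{\log n}$ for all $a\in I_+$.*

*Proof.* Call a quantity *negligible* if it is $O(\Lambda^{-j})$ for every fixed $j$. On a regular interval $\omega$ is negligible, by (13). Put $L=\sqrt{2\log n}$ and $\lambda(t)=\int_{T_1}^tS^2\,dt'$. Let $\epsilon$ be a small constant, on which $C,\kappa$ will not depend. Define $T_2$ and $T_3$ by

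$$\lambda(T_2)=(1-\epsilon)L,\qquad\lambda(T_3)=(1+\sqrt\epsilon)L.$$

Let $T\le T_3$ be maximal such that, on $[T_1,T]$, the state is aligned with $u$, (R1) and (R2) hold, and

$$\|\beta-su\|\le\epsilon_0s,\qquad|r_a-y_a|\le(\log n)^{-1/4}.$$

These conditions hold strictly at $T_1$. We show that they remain strict.

**Step 1: growth of the network.** By (5) and (9),

$$y_a\tfrac d{dt}\|\phi_a\|\ge\kappa S/\sqrt n\qquad\text{whenever }\phi_a\ne0.\tag{18}$$

So majority features never vanish, and minority features stay at zero once they reach it. By (9), $y_a\dot\lambda_a\ge0$. Hence $M_a\ge\mu$ on $I_+$ and $M_a\le\mu$ on $I_-$, and (R3) follows.

Lemma 5(c) now gives $\lambda_a=(1+o(1))\lambda$ on $I_+$ and $|\lambda_a|\le(1+o(1))\lambda$ on $I_-$. Therefore

$$\dot S/S=\bar M+o(1)\asymp1+\lambda.$$

Since $dS^2/d\lambda=2\dot S/S$, we get $1+S\asymp1+\lambda$. It follows that

$$S\le CL,\qquad T\le C\log n,\qquad\int S\,dt\le C\log L,\qquad|r_a-y_a|\le CL^3/\log^2n.$$

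These constants do not depend on $C_0$, which affects only the $o(1)$ terms. We fix $C_0$ large enough that (R1) is strict.

By Lemma 5(c), the direction $c/s$ moves by a negligible amount. Thus $\|c-su\|/s$ and $\|\beta-su\|/s$ are negligible, and $\|A\|=(1+o(1))s$. Only the condition on $A$ in (8) remains to be improved.

**Step 2: alignment up to $T_2$.** In this step, replace $T$ by $\min\{T,T_2\}$. Let

$$U_a=\{j:\xi_{aj}\ge(1-2\epsilon/3)L\},\qquad\pi_n=\mathbb P\big(Z\ge(1-2\epsilon/3)L\big)\ge n^{-1+\epsilon}.$$

Call $a\in I_-$ *good* if $V(T)>1$ on at most a quarter of $U_a$, and call every $a\in I_+$ good. By (I1), $\|\mathbb E_a1_{U_a}\|\le2\pi_n$. Hence

$$\mathbb E_a\langle1_{U_a},1_{V(T)>1}\rangle\le2\pi_n\|V(T)\|\lesssim\pi_nn^{-1/4}.$$

All but a negligible fraction of the $n$ examples are therefore good.

Let $a\in I_-$ be good. We have $\varphi_{\lambda_a}(\xi_a)\ge3$ on $U_a$, and $\Xi_a>1$ on a fraction $\tilde O(1/n)$ of the neurons. By Lemma 5(a), $\phi_a\ge1$ on half of $U_a$, so $\|\phi_a\|^2\ge n^{-1+\epsilon}/4$. Combined with $\|\phi_a\|^2\le\|\phi_a\|_*[\phi_a]\lesssim[\phi_a]$, this gives

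$$\|\phi_a\|\lesssim n^{(1-\epsilon)/2}\|\phi_a\|_1.$$

Now apply Lemma 5(a) and (15) with $\vartheta=n^{-\epsilon/4}$:

$$\|R\phi_a\|\lesssim s\big(\vartheta\|\phi_a\|_1+n^{-1/2}\|\phi_a\|/\vartheta\big)\lesssim n^{-\epsilon/4}s\|\phi_a\|_1.$$

If $S\ge1$, then $\|B\phi_a\|$ obeys the same bound, and (16) with $x=\|\phi_a\|_1$ yields

$$\|\delta_a-c\|\lesssim(\omega+n^{-\epsilon/4})s.\tag{19}$$

If $S\le1$ or $a\in I_+$, then $M_a\ge\kappa$, and (19) follows from Lemma 5(c). So (19) holds for every good example.

By Lemma 2 and (10),

$$\|B^\top\delta_a\|_*\le2s\log n+\sqrt n\big(sn^{-\kappa}+4\|\delta_a-su\|\big).$$

Thus $\|\Xi_a\|_*$ is negligible for good $a$. It is $\tilde O(1)$ for the others, so $\|\mathbb E_a\Xi_a\|_*$ is negligible.

Next consider $\Upsilon_j$ for typical $j$. In each class, replace $\delta_a$ by $c$, and replace $(\rho_a,\lambda_a)$ by the values of one good example of that class, or by zero if there is none. By (19) and Lemma 5(d), this changes $\Upsilon_j/s$ by a negligible amount. The resulting expression is $\tilde O(n^{-1/3})$ by typicality, because $\varphi_\lambda$ has variation $\tilde O(1)$ on $[-\log n,\log n]$. With (I2), we conclude that $\|\Upsilon\|_*/s$ is negligible.

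Apply Lemma 5(a) once more, with $\vartheta=\max\{n^{-1/3},\|\mathbb E_a\Xi_a\|_*^{1/2}\}$. It shows that $\|N\|_*/s$ and $\|V\|_*$ are negligible. Hence $\|Rv\|\le\|N\|_*[v]=o(1)\|v\|_{(s)}$, which improves (8). The conditions therefore hold up to $T_2$.

By (10), $V(T_2)>1$ on at most a fraction $1/n$ of the neurons, so in fact every example is good. In particular, $\lambda_a=y_a(1+o(1))\lambda$ for all $a$. By (I1), $\|\sigma(\xi_a-(1+\epsilon)L)\|=o(n^{-1/2})$. Lemma 5(a) and (10) then give, at time $T_2$,

$$\|(\phi_a-CL)_+\|=o(n^{-1/2})\ \text{ for all }a,\qquad\|(\phi_a-4\epsilon L)_+\|=o(n^{-1/2})\ \text{ for }a\in I_-.\tag{20}$$

**Step 3: alignment up to $T_3$.** For $t\in[T_2,T]$, we have $S\asymp L$ and $s\asymp s_2:=s(T_2)$. Put $\tau=\int_{T_2}^tS\,dt'$. Then $\tau\asymp(\lambda-\lambda(T_2))/L$, so $\tau\le C\sqrt\epsilon$.

Let $\|\cdot\|_\circ$ be the dual of $\|\cdot\|_{(s_2)}$. By (20), $\|\phi_a\|_\circ\le C/\sqrt n$ at $T_2$. Lemma 1 gives $\|A^\top\delta_a\|_\circ\le Cs$, so $\|\dot\phi_a\|_\circ\le CS/\sqrt n$. The bound on $\|\phi_a\|_\circ$ therefore persists, and

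$$\|\dot Av\|\le CS\|v\|_{(s_2)},\qquad\dot s\le CSs.$$

Integrating gives $\|(A-A^0-su\otimes\mathbf 1)v\|\le(C\sqrt\epsilon+o(1))\|v\|_{(s)}$. For small $\epsilon$ this improves (8). Hence $T=T_3$, and $\tau(T_3)\asymp\sqrt\epsilon$.

**Step 4: extinction.** Let $a\in I_-$ with $\phi_a\ne0$. By (8) and (9),

$$\langle A^\top\delta_a,v\rangle\ge\tfrac34\kappa_0s^2\|v\|_1-4s\|v\|\qquad\text{for }v\ge0.$$

Put $l(t)=4\epsilon L-\frac{\kappa_0}2(\lambda(t)-\lambda(T_2))$ and $v=(\phi_a-l)_+$. While $l\ge0$,

$$\tfrac d{dt}\tfrac12\|v\|^2=\langle v,\dot q_a\rangle+\tfrac{\kappa_0}2S^2\|v\|_1\le CSn^{-1/2}\|v\|.$$

The level $l$ reaches zero at some $\tau\le C\epsilon$. By (20), $\|\phi_a\|\le C\epsilon/\sqrt n$ at that time. By (18), $\phi_a$ vanishes at some $\tau\le C'\epsilon$, which precedes $T_3$ for small $\epsilon$.

Finally, (9) gives $F(v)\ge\kappa_0n[v]$, since $S\ge1$. ∎

Lemmas 4 and 6 prove part 1 of Theorem 2.

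### E.3 The squared loss

For the squared loss, majority residuals can become negative, so Lemma 4 does not apply. We show that this happens only once they are too small to matter. Set $\Lambda=\gamma/n$, and consider the condition

$$F(v)\ge\tfrac12\kappa_0n[v]\qquad\text{for all }v\ge0.\tag{21}$$

While (21) holds and $\|\chi_a\|\lesssim1/n$, (5) keeps the minority features at zero, provided that $\alpha$ is small.

**Fitting the majority.** Let $T_4$ be maximal such that (R1) and (R2) hold on $[T_1,T_4]$, and such that on $[T_3,T_4]$ we have (21) and

$$\min_{a\in I_+}r_a\ge n^{-1/10},\qquad\|\beta-c\|+\|c_-\|+\max_{a\in I_+}\|h_a/M_a-c\|\le s/10.$$

By (16), (R3) holds, so Lemma 5 applies. It improves the last condition and the norm bounds in (R2). By (6), $F^t\ge F^{T_3}$ on the orthant, which improves (21).

By Lemma 5(d), both $r_a$ and $M_a$ agree across $I_+$ up to $\tilde O(n^{-1/6})$. For any $a\in I_+$, it follows that

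$$\dot S/S=(1+o(1))\tfrac{n_+}n\,r_aM_a,\qquad\dot M_a=(1+o(1))\,r_aS^2/2.$$

Hence $S$ increases and $M_a\asymp S$. Since $S^3/\Lambda\asymp f(x_a)\le1$, we get $S\le C\Lambda^{1/3}$ and $\int\rho_*S\,dt\le C\log\Lambda$. As before, these constants do not depend on $C_0$, which we enlarge if needed.

The quantity $\tilde r=1-S^2M_a/\Lambda$ equals $(1+o(1))r_a$ and satisfies $\dot{\tilde r}\le-\tilde r/\Lambda$. Thus $T_4\le T_3+\Lambda\log n$, and (R1) is strict. The interval must therefore end with $\min_{I_+}r_a=n^{-1/10}$, and then $\rho_*(T_4)\le2n^{-1/10}$.

**Convergence.** Put

$$Q=S+\max_a\|\phi_a\|_*+n^{-1/2}\sup_{[v]\le1}\|Av\|.$$

By Lemma 5(b), $Q(T_4)\lesssim1$. Consider the largest interval starting at $T_4$ on which $Q\le Q(T_4)+1$, (21) holds, and $|r_a|\le\frac12$ on $I_+$. Let $\bar\rho=(\mathbb E_a\rho_a^2)^{1/2}$. On this interval,

$$\|A^\top\delta_a\|_*\lesssim n,\qquad\|\chi_a\|\lesssim\bar\rho/n,\qquad K_a(v)\lesssim n[v],\qquad K_{ab}\lesssim n.$$

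The minority features remain zero, and (3) and (6) give

$$|\dot Q|\lesssim\rho_*,\qquad|\dot F(v)|\lesssim\rho_*n[v].\tag{22}$$

For $a\in I_+$, we have $\|g_a\|\ge F(\phi_a)/\|\phi_a\|\ge\gamma/(4Q)$. Hence $k_a:=\|g_a\|^2/(n\gamma)\ge2k_*$ for some $k_*=\Lambda^{-C}$. By (11),

$$\dot\rho_a=-k_a\rho_a-\gamma^{-1}\mathbb E_bK_{ab}\rho_b+\tilde O(\bar\rho/n).$$

Since $(K_{ab})$ is positive semi-definite, $\bar\rho\le2n^{-1/10}e^{-k_*(t-T_4)}$. The last two terms in the equation are $\tilde O(\bar\rho)$, so

$$\rho_*\lesssim n^{-1/10}e^{-k_*(t-T_4)}.$$

For small $\alpha$, this and (22) improve all three conditions, which therefore hold forever. The trajectory is trapped.

By (3), the velocities of $c$, $A$ and $q_a$ decay at rate $k_*$. Each $z_j$ moves in the span of the inputs, so all parameters converge at that rate. In the limit, $f(x_a)=\max\{y_a,0\}$ and $\mathcal L=n_-/(2n)$.

By (21), every nearby network is nonnegative, and so has loss at least $n_-/(2n)$. The limit is a local minimizer. It is not global, since the data can be interpolated. ∎

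## Appendix F. Proof of Proposition 1

Constants in this section may depend on the data, but not on $m$ or $\gamma$.

**Part 1.** The dynamics are $\dot c=\sum_aw_a\sigma(q_a)$ and $\dot q_a=w_a1_{q_a>0}\,c$. W.h.p., for every $a$, at least a fraction $\kappa$ of the neurons has $q_{aj}^0\ge|c_j^0|+1$ and $q_{bj}^0<0$ for all $b\ne a$.

For such a neuron, the negative coordinates never move and $q_{aj}^2-c_j^2$ is conserved. Hence $q_{aj}\ge1$ at all times, and

$$-\gamma\dot{\mathcal L}\ge\|\dot c\|^2\ge\kappa\sum_aw_a^2.$$

For either loss, the right side is bounded away from zero whenever $\mathcal L$ is. Therefore $\mathcal L^t\to0$.

**Part 2.** This is the lazy-training argument of [4]. W.h.p., $\mathcal L^0\le1$, and the Gram matrix of the vectors $\sigma(h_a^0)$ has least eigenvalue at least $2\kappa$. Indeed, its limit is the second-moment matrix of the ReLU of a non-degenerate Gaussian vector.

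Measure parameters in the norm $m^{-1/2}|\cdot|_2$. The eigenvalue stays above $\kappa$ in a ball around $\theta^0$ whose radius is independent of $m$. In that ball,

$$-\gamma\dot{\mathcal L}=|\dot\theta|_2^2/m\ge\|\dot c\|^2\ge2\kappa\mathcal L/n.$$

The trajectory thus has length at most $C\gamma$ while it stays in the ball. For small $\gamma$ it never leaves, and $\mathcal L^t\to0$ at a linear rate. ∎
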